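# ARBITRARY ATTRACTING DYNAMICS FROM STEADY FEEDS IN A THREE-SPECIES REACTION-DIFFUSION SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three diffusing substances that consume each other in pairs, with rate constants $a_{ij}>0$, and are all supplied by nonnegative time-independent feeds. If $a_{12}a_{23}a_{31}=a_{21}a_{32}a_{13}$, the evolution is nonexpansive in a weighted $L^1$ norm. We prove that in every other case, and for any positive diffusion coefficients, the feeds can reproduce any finite-dimensional $C^1$ vector field on a given ball, up to an arbitrarily small $C^1$ error and a change of time scale. The attractors of the reproduced field are local attractors of the full system. Volume feeds achieve this in every bounded smooth domain of dimension at least two. Boundary feeds achieve it in thin plates over such a domain, the thickness depending on the field, the ball and the error. Applications to multistability, chaos and long-horizon optimal boundary control are given.

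*2020 Mathematics Subject Classification.* 35K57, 35B41, 37L10, 49J20.

*Key words and phrases.* Reaction-diffusion system, boundary feed, competition, realization of vector fields.

## 1. Introduction

Consider a reactor $\Omega$ in which three substances diffuse and consume each other in pairs by mass action. Their concentrations satisfy

$$
\begin{aligned}
\partial_tu_i-d_i\Delta u_i+k_iu_i&=-u_i\sum_{j\ne i}a_{ij}u_j+s_i&&\text{in }\Omega,\\
d_i\partial_nu_i&=c_i&&\text{on }\partial\Omega,
\end{aligned}\qquad i=1,2,3. \tag{1}
$$

Here $s_i\ge0$ is a volume feed and $c_i\ge0$ a boundary feed. These kinetics form Example 1 of Yang, Sun and Zhang [16]. Following [1, 4], they study the minimization of costs such as

$$
\mathcal J_T=\frac12\int_0^T\|u-u_Q\|^2_{L^2(\Omega)}\,dt+\frac{\alpha_c}2\int_0^T\|c\|^2_{L^2(\partial\Omega)}\,dt,\qquad c_a\le c\le c_b. \tag{2}
$$

They feed one substance and allow losses through the wall. Here all three substances are fed and the wall is otherwise impermeable.

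The existence theorems and optimality conditions in these papers have the same form for two and for three species, and for all rate constants. They do not say what a feed can make the reactor do. We show that the answer is governed by the single number

$$
\Lambda=\frac{a_{12}a_{23}a_{31}}{a_{21}a_{32}a_{13}}.
$$

If $\Lambda=1$ and all $k_i>0$, each steady feed leads to one globally attracting steady state. If $\Lambda\ne1$, steady feeds produce every finite-dimensional hyperbolic attractor, however close $\Lambda$ is to $1$. This holds for volume feeds in any bounded smooth domain of dimension at least two, and for boundary feeds in sufficiently thin plates. Yet no substance promotes the growth of any other, and there is no Turing instability: by Lemma 4.1(1), every positive uniform steady state is linearly stable.

For symmetric rates, uniqueness and convergence by an $L^1$ argument go back to Wang and Zhang [15]. Terracini, Verzini and Zilio [13] found that asymmetric rates create spirals in the limit of strong competition. We borrow their idea of a signed combination of the concentrations that is multiplied by a constant around a loop. Rotating spirals and multiple steady states for asymmetric competition are studied in [7, 8, 11].

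Arbitrary dynamics is known in other settings. Smale [12] obtained it for competitive ordinary differential equations by choosing the nonlinearity and the number of species. Poláčik [10] and Dancer and Poláčik [3] developed the realization of vector fields on center manifolds of scalar parabolic equations. For such equations, as for two competing species, monotonicity excludes attracting cycles and chaos [6].

The closest result is due to Vakulenko [14], who realizes structurally stable dynamics in a class of reaction-diffusion systems by choosing sources and diffusion coefficients. Compared with [14], the diffusion coefficients here are prescribed and may be equal, the feeds are nonnegative, and the condition on the kinetics is necessary and sufficient. Our reduction to quadratic fields follows the method of [10, 14]. The use of transversality to preserve a multiple eigenvalue is as in [2]. The new part is the construction of steady states of (1) whose *leading* eigenvalue has arbitrary multiplicity and can be fully unfolded by the feed.

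Section 2 states the main theorem and reduces it to a spectral problem. Section 3 solves that problem for a scalar model, and Section 4 transfers the solution to (1). Section 5 contains applications.

## 2. The state system and the main theorem

The following assumptions hold throughout.

$(H)_1$: The constants satisfy $d_i>0$, $k_i\ge0$ and $a_{ij}>0$ for $i\neq j$.

$(H)_2$: $D\subset\mathbb R^n$, $n\ge2$, is a bounded smooth domain.

We consider two classes of time-independent feeds.

- **(V)** $\Omega=D$, $c=0$, and each $s_i$ is smooth and positive on $\bar D$.
- **(B)** $\Omega=D\times(0,h)$, $s=0$, and each $c_i$ is continuous and positive on $\bar D\times\{0\}$ and zero on the rest of $\partial\Omega$.

Nonnegative solutions lie below those of the linear problem, so (1) generates a semiflow on the nonnegative functions in $C(\bar\Omega)^3$. An *attractor* is a compact invariant set that is Lyapunov stable and uniformly attracts a neighborhood.

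**Definition 2.1.** A $C^1$ vector field $F$ on $\mathbb R^m$ is *realizable* in one of these classes if the following holds for each closed ball $\mathbb B$ and each $\delta>0$ (in class (B), for all sufficiently small $h$). There exist a feed, a number $\epsilon>0$, a field $\tilde F$ with $\|\tilde F-F\|_{C^1(\mathbb B)}<\delta$, and a $C^1$ embedding $\iota$ of $\mathbb B$ into the positive functions in $C(\bar\Omega)^3$, such that

1. $\iota(y(\epsilon t))$ solves (1) whenever $y$ is a trajectory of $\tilde F$ in $\mathbb B$;
2. $\iota$ maps each attractor of $\tilde F$ in the interior of $\mathbb B$ to an attractor of (1).

**Theorem 2.1.** *Under $(H)_1$ and $(H)_2$, the following are equivalent.*

*(a) $\Lambda\ne1$.*

*(b) Every $C^1$ vector field, in every finite dimension, is realizable in class (V).*

*(c) Every such field is realizable in class (B).*

Necessity follows from the known $L^1$ argument, cf. [15].

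**Proposition 2.1.** *Let $\Lambda=1$ and $k_*=\min k_i$. There are constants $\pi_i>0$ such that any two nonnegative solutions with the same bounded, possibly time-dependent, feeds satisfy*

$$
\sum_i\pi_i\|u_i(t)-\tilde u_i(t)\|_{L^1}\le e^{-k_*t}\sum_i\pi_i\|u_i(0)-\tilde u_i(0)\|_{L^1}. \tag{3}
$$

*If $k_*>0$ and the feeds are steady, all solutions converge to one steady state.*

*Proof.* Since $\Lambda=1$, we can choose $\pi_i$ with $\pi_ia_{ij}=\pi_ja_{ji}$. Put $\phi=u-\tilde u$ and $p=(u+\tilde u)/2$. Then $u_iu_j-\tilde u_i\tilde u_j=p_j\phi_i+p_i\phi_j$, and

$$
\sum_{i\ne j}\pi_ia_{ij}(p_j\phi_i+p_i\phi_j)\operatorname{sgn}\phi_i\ge\sum_{i\ne j}\pi_ia_{ij}(p_j|\phi_i|-p_i|\phi_j|)=0.
$$

Kato's inequality gives (3). For $k_*>0$ solutions are bounded, and (3) applied to time translates shows that they are Cauchy in $L^1$ as $t\to\infty$. $\square$

Every field $C^1$-close to $\dot y=y$ on $[-1,1]$ has a repelling equilibrium, which (3) forbids. Hence each of (b) and (c) implies (a).

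For the converse we use the following standard form of the invariant manifold theorem with asymptotic phase [5, Section 6.1].

**Lemma 2.1.** *Let $A$ generate an analytic semigroup on a Banach space, with $\|e^{tA}\|\le C_0e^{-t/C_0}$. Consider*

$$
\dot y=f(y,z),\qquad \dot z=\epsilon^{-1}Az+g(y,z),\qquad y\in\mathbb R^m. \tag{4}
$$

*Suppose that on $\{|y|\le R+1,\ \|z\|\le1\}$ the maps $f,g$ have uniformly continuous derivatives and $C^1$ norms at most $C_0$. For small $\epsilon$ there is a map $Z$, with $\|Z\|_{C^1}=O(\epsilon)$, such that $y\mapsto(y,Z(y))$ sends trajectories and attractors of $\dot y=f(y,Z(y))$ in $|y|<R$ to trajectories and attractors of (4). The constants depend only on $C_0$ and $R$.*

For $X\in\mathbb R^N$, write $X^2=(X_1^2,\dots,X_N^2)$.

**Lemma 2.2.** *If $\dot X=M_0X+X^2$ is realizable for all $N$ and all real $N\times N$ matrices $M_0$, then every $C^1$ field is realizable.*

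*Proof.* Realizability is preserved by smooth changes of coordinates and by $C^1_{\rm loc}$ limits. It is also preserved by reduction: if a finite-dimensional system (4) with $A=-I$ is realizable for all small $\epsilon$, then so is $f(y,0)$. Indeed, apply Lemma 2.1 to the approximating field and compose the two embeddings.

Consider a quadratic field $H_1y+H_2(y\otimes y)$ on $\mathbb R^m$, with $H_1,H_2$ linear. Let $N=m(m+3)/2$, and let $Ey\in\mathbb R^N$ have the components $y_i$, $-y_i$ and $y_i+y_j$ for $i<j$. Define a linear map $E_2$ on symmetric matrices by $E_2(y\otimes y)=(Ey)^2$. The components of $Ey+E_2Y$ are

$$
\pm y_i+Y_{ii},\qquad y_i+y_j+Y_{ii}+Y_{jj}+2Y_{ij},
$$

so $(y,Y)\mapsto Ey+E_2Y$ is bijective. Set

$$
P(Ey+E_2Y)=y+H_2Y,\qquad M_0=EH_1P-\epsilon^{-1}(I-EP).
$$

In the variables $y=PX$, $z=(I-EP)X$, the system $\dot X=M_0X+X^2$ has the form (4) and reduces to the given quadratic field.

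Next take a polynomial field vanishing at $0$. In a monomial of degree at least three, replace a factor $y_iy_j$ by a new variable $w$, and add the equation $\epsilon\dot w=y_iy_j-w$. With $z=w-y_iy_j$, the enlarged system reduces to the original one. Finitely many such steps lead to a quadratic field. Finally, on any ball a $C^1$ field can be approximated by polynomial fields with a zero outside that ball. $\square$

Divide the $i$th equation of (1) by $d_i$ and rename the constants and feeds. This leaves $\Lambda$ unchanged and gives

$$
\tau\partial_tu=\Delta u-ku-B(u,u)+s,\qquad \partial_nu=c.
$$

Here $\tau=\operatorname{diag}(1/d_i)$, $k=\operatorname{diag}(k_i)$, and $B(u,v)_i=\frac12\sum_{j\ne i}a_{ij}(u_iv_j+u_jv_i)$. Put $J(u)=2B(u,\cdot)$. The linearization at a steady state $u$ is

$$
L=\tau^{-1}(\Delta-k-J(u)),
$$

with homogeneous Neumann conditions.

**Definition 2.2.** Let $\Theta$ be a closed ball in $\mathbb R^{N^2}$. A family of real operators $L(\theta)$, with compact resolvents depending continuously on $\theta\in\Theta$, is an *$N$-unfolding* if:

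1. for some $\nu>0$, the spectrum in $\operatorname{Re}\lambda\ge-2\nu$ lies in $|\lambda|<\nu$ and has total algebraic multiplicity $N$;
2. the matrix $M(\theta)$ of $L(\theta)$, in a continuous real basis $\phi_1,\dots,\phi_N$ of this spectral subspace, is nonzero on $\partial\Theta$, and $\deg(M,\Theta,0)\ne0$.

For a linearization of (1), let $\psi_l$ be the basis of the adjoint spectral subspace with $\int\psi_j\cdot\tau\phi_l=\delta_{jl}$. Define

$$
\phi_X=\sum_lX_l\phi_l,\qquad Q_l(X)=-\int_\Omega\psi_l\cdot B(\phi_X,\phi_X).
$$

**Theorem 2.2.** *Let $\Lambda\ne1$, $N\ge1$ and $\delta>0$. In class (V), and in class (B) for all sufficiently small $h$, there is a continuous family of feeds and positive steady states $u^\theta$ whose linearizations form an $N$-unfolding. Moreover, for some $\kappa>0$,*

$$
|\kappa Q(X)-X^2|<\delta|X|^2\quad(X\ne0)\qquad\text{whenever }M(\theta)=0. \tag{5}
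$$

*Proof of Theorem 2.1 from Theorem 2.2.* Fix $M_0$. By the degree condition, for small $\epsilon>0$ there is $\theta_\epsilon$ with $M(\theta_\epsilon)=\epsilon M_0$. These parameters accumulate only at zeros of $M$. Write

$$
u=u^{\theta_\epsilon}+\epsilon\kappa(\phi_X+z),
$$

with $z$ in the stable spectral subspace of $C(\bar\Omega)^3$. In the time $\epsilon t$, system (1) takes the form (4) with $f(X,0)=M_0X+\kappa Q(X)$. The hypotheses of Lemma 2.1 hold uniformly, since $\Theta$ is compact and $L(\theta)$ varies by a continuous bounded perturbation. As $\delta$ is arbitrary, $M_0X+X^2$ is realizable. Now apply Lemma 2.2. $\square$

We shall pass an unfolding through three limits. In the next lemma, operators may act in closed subspaces of one $L^2$ space. A right-hand side is then first sent into the subspace by a given bounded projection.

**Lemma 2.3.** *Let $L$ be an $N$-unfolding, and let $L_j$ be continuous families of real operators with compact resolvents. Assume:*

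*(a) their spectra lie in a common sector $|\operatorname{Im}\lambda|\le C(C-\operatorname{Re}\lambda)$;*

*(b) if $(\lambda_j,\theta_j)\to(\lambda,\theta)$, the functions $\phi^j$ are bounded in $L^2$, and $(\lambda_j-L_j(\theta_j))\phi^j=F_j$ with $F_j\rightharpoonup F$, then a subsequence of $\phi^j$ converges in $L^2$ to a solution of $(\lambda-L(\theta))\phi=F$.*

*Then $L_j$ is an $N$-unfolding for large $j$. Its basis, coordinate functionals and matrix converge to those of $L$, uniformly on $\Theta$.*

*Proof.* Take a compact set of pairs $(\lambda,\theta)$ avoiding the spectrum of $L$. By (b) and a contradiction argument, the resolvents of $L_j$ exist and are uniformly bounded there for large $j$. By (b) again they converge in norm. Hence the Riesz projections $\Pi_j$ for $|\lambda|<\nu$ converge, as do the operators $L_j\Pi_j$. By (a) there is no further spectrum in $\operatorname{Re}\lambda\ge-2\nu$. Use the basis $\Pi_j\phi_l$ and the stability of the degree. $\square$

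## 3. A scalar model with a multiple leading eigenvalue

From now until Section 5, $\Lambda\ne1$. Fix $\ell,\tau_0>0$ and consider a finite row of cubic *rooms*

$$
R_j=((j-1)\ell,j\ell)\times(0,\ell)^{n-1}.
$$

A *window* $\gamma$ is an open $(n-1)$-ball whose closure lies in the interior of a face between two rooms. There are finitely many windows, with disjoint closures. Each carries a *gain* $G_\gamma\in\{(-\Lambda)^j:j\in\mathbb Z\}$ and a *loss* $\beta_\gamma\ge0$. Let $\mathcal O$ be the union of the rooms and windows. Superscripts $-$ and $+$ denote traces from the left and the right.

Let $V$ be the closure in $\prod H^1(R_j)$ of the functions that vanish near $\partial\mathcal O$ and satisfy $\zeta^+=G_\gamma\zeta^-$ on each window. Define $V'$ in the same way with $G_\gamma^{-1}$. For a potential $W$ that is constant on each room, define $L$ by

$$
-\langle L\zeta,\eta\rangle=\mathfrak a(\zeta,\eta):=\sum_j\int_{R_j}(\nabla\zeta\cdot\nabla\eta+W\zeta\eta)+\sum_\gamma\beta_\gamma\int_\gamma\zeta^-\eta^- \tag{6}
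$$

for $\zeta\in V$ and $\eta\in V'$, where $\langle\zeta,\eta\rangle=\tau_0\int\zeta\eta$.

Choose $\omega>0$, smooth on each closed room, with $\omega^-=1$ and $\omega^+=G_\gamma^{-2}$ on $\gamma$. Then $V'=\omega V$, and $\mathfrak a(\zeta,\omega\bar\zeta)$ satisfies Gårding's inequality. So $L$ has compact resolvent and is sectorial, uniformly in the losses.

A *cell* consists of two rooms with the same potential, joined by two windows with zero loss and with gains $1$ and $G>0$. Having two windows in one face requires $n\ge2$.

**Lemma 3.1.** *There are cells with arbitrarily large potential $W_0$ for which $0$ is an algebraically simple eigenvalue, with positive direct and adjoint eigenfunctions, and all other eigenvalues have negative real part.*

*Proof.* First take $W=0$. Since the gains are positive, $e^{tL}$ is positive and dominates the semigroup obtained by closing either window [9, Chapter 2]. Up to multiplication by a constant in the second room, each of these two semigroups is the Dirichlet heat semigroup of a fixed connected domain. In particular $e^{tL}$ is positivity improving. By the Krein–Rutman theorem, its generator has a simple real eigenvalue $\lambda_G$ with positive eigenfunctions, lying strictly to the right of the remaining spectrum.

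Fix balls $U_1\Subset R_1$ and $U_2\Subset R_2$. The two comparisons give

$$
e^L1_{U_1}\ge c_0G\,1_{U_2},\qquad e^L1_{U_2}\ge c_01_{U_1},
$$

with $c_0>0$ independent of $G$. Thus $e^{2\lambda_G}\ge c_0^2G$. Since $\Lambda\ne1$, the gain $G$ can be arbitrarily large. Take $W_0=\tau_0\lambda_G$. $\square$

**Theorem 3.1.** *Place $N$ copies of such a cell in a row. Let $\zeta_l^0,\eta_l^0$ be their positive eigenfunctions, extended by zero, with $\langle\zeta_l^0,\eta_l^0\rangle=1$. One can join consecutive cells by windows with positive losses, and change the potentials arbitrarily little, so that:*

1. *$0$ is a semisimple eigenvalue of multiplicity $N$, and all other eigenvalues have negative real part;*
2. *the direct and adjoint kernels have biorthogonal bases $\zeta_l,\eta_l$ arbitrarily close in $L^2$ to $\zeta_l^0,\eta_l^0$;*
3. *the matrix $M$ of $L$ on the corresponding spectral subspace, as a function of the potentials and the positive losses, has surjective differential at this point.*

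*Proof.* For $N=1$ we have $M=(W_0-W)/\tau_0$. Suppose the result holds for $N$ cells. Put a further cell on the right, with eigenfunctions $\zeta_*,\eta_*$, and let $\Gamma$ be the open face in between.

While $\Gamma$ has no windows, properties 1 and 2 hold for $N+1$ cells. Write $\theta$ for the parameters present so far and $\theta_0$ for their value. The differential of $M$ in $\theta$ covers all block diagonal matrices with blocks of sizes $N$ and $1$. We must obtain the other $2N$ entries while keeping $M=0$.

(i) *Choice of the windows.* The functions $\partial_1\zeta_1^-,\dots,\partial_1\zeta_N^-$ are linearly independent on $\Gamma$. Indeed, a kernel element with zero Cauchy data on $\Gamma$ vanishes in the adjacent room by unique continuation. The transmission conditions then give zero Cauchy data on a window of the preceding room, and so on. The same holds for the $\eta_l$. By Hopf's lemma, $\partial_1\zeta_*^+$ and $\partial_1\eta_*^+$ are positive on $\Gamma$.

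For $x\in\Gamma$ and an admissible gain $G$, put

$$
w(x,G)=\big(G\,\partial_1\eta_*^+\partial_1\zeta_l^-,\ \ G^{-1}\partial_1\zeta_*^+\partial_1\eta_l^-\big)_{l\le N}(x)\in\mathbb R^{2N}.
$$

These vectors generate $\mathbb R^{2N}$ as a convex cone. Otherwise a nonzero linear functional would be nonnegative on all of them. This would give $GF_1(x)+G^{-1}F_2(x)\ge0$ for all $x$ and $G$, with $F_1,F_2$ not both identically zero. That is impossible, because $G$ takes arbitrarily large and arbitrarily small values of both signs.

Finitely many of the vectors therefore generate $\mathbb R^{2N}$ as a cone, and this property survives small perturbations. So we can choose small disjoint windows $\gamma\subset\Gamma$, with gains $G_\gamma$, such that the vectors $w_\gamma=\int_\gamma w(x,G_\gamma)\,dx$ have the same property. In particular,

$$
\operatorname{span}\{w_\gamma\}=\mathbb R^{2N},\qquad \sum_\gamma g_\gamma^0w_\gamma=0\quad\text{for some }g^0_\gamma>0. \tag{7}
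$$

(ii) *Opening the windows.* Give the new windows the losses $1/g_\gamma$. Let $\theta\to\theta_0$ and $g\to0$, with the ratios of the $g_\gamma$ bounded.

Fix a large real $\lambda$. Let $\zeta$ and $\hat\zeta$ solve $(\lambda-L)\zeta=F$ with the new windows open and closed, respectively. On $\gamma$ put

$$
[\hat\zeta]=\partial_1\hat\zeta^--G_\gamma^{-1}\partial_1\hat\zeta^+.
$$

Local $H^2$ regularity gives $\|[\hat\zeta]\|_\gamma\le C\|F\|_{L^2}$, where $\|\cdot\|_\gamma$ is the norm of $L^2(\gamma)$. Let $\mathfrak a_0$ be the form (6) without the new losses. By Green's formula, $z=\zeta-\hat\zeta$ satisfies

$$
\mathfrak a_0(z,\eta)+\lambda\langle z,\eta\rangle+\sum_\gamma g_\gamma^{-1}\int_\gamma z^-\eta^-=-\sum_\gamma\int_\gamma[\hat\zeta]\,\eta^-, \tag{8}
$$

where the sums run over the new windows, on which $z^-=\zeta^-$. Taking $\eta=\omega\bar z$ yields

$$
\|z\|_{H^1}^2\le C|g|\,\|F\|_{L^2}^2,\qquad \sum_\gamma g_\gamma\|\zeta^-/g_\gamma\|_\gamma^2\le\sum_\gamma g_\gamma\|[\hat\zeta]\|_\gamma^2.
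$$

The first estimate gives norm convergence of the resolvents. By (8), $\zeta^-/g_\gamma\to-[\hat\zeta]$ weakly in $L^2(\gamma)$, and the second estimate makes this convergence strong. The resolvent identity extends both conclusions, uniformly, to $\lambda$ on a small circle about $0$. The adjoint problem behaves in the same way, with $[\eta]'=\partial_1\eta^--G_\gamma\partial_1\eta^+$.

(iii) *Cancellation.* By (ii) and the uniform sector, $N+1$ eigenvalues stay inside the circle and all others stay in the left half-plane. Let $\Pi$ be the Riesz projection. Using the unperturbed eigenfunctions, with indices in $\{1,\dots,N,*\}$, set

$$
H_{jl}(\theta,g)=\langle L\Pi\zeta_l,\eta_j\rangle=\frac1{2\pi i}\oint\lambda\,\langle(\lambda-L)^{-1}\zeta_l,\eta_j\rangle\,d\lambda.
$$

The matrix $H$ is $M$ multiplied by the invertible matrix $(\langle\Pi\zeta_l,\eta_j\rangle)$.

The derivative of $\langle(\lambda-L)^{-1}F,F'\rangle$ in $g_\gamma$ is $\int_\gamma(\zeta^-/g_\gamma)(\eta^-/g_\gamma)$, where $\zeta,\eta$ are the direct and adjoint solutions with data $F,F'$. Hence (ii) gives

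$$
\partial_{g_\gamma}H_{jl}\longrightarrow\int_\gamma[\zeta_l]\,[\eta_j]'.
$$

The entries of this limit outside the two diagonal blocks form the vector $-w_\gamma$. The derivatives in $\theta$ converge to those of the decoupled problem. By (7), the limiting differential $H'$ is surjective, and its kernel contains a vector $(\theta',g^0)$.

Near that vector, the maps $(\vartheta,g)\mapsto t^{-1}H(\theta_0+t\vartheta,tg)$ converge in $C^1$ to $H'$ as $t\downarrow0$. The implicit function theorem gives zeros of $H$, arbitrarily close to $(\theta_0,0)$, at which all $g_\gamma>0$ and the differential is surjective. These zeros satisfy properties 1–3. $\square$

Restrict the parameters to a small ball $\Theta$ about the point just found, in a suitable affine subspace of dimension $N^2$. We obtain an $N$-unfolding in which $M$ vanishes only at the center.

## 4. Construction of the feeds

We build the scalar model from high concentrations. Regions rich in all three substances act as absorbing walls. Where at most two are abundant, one combination of the perturbations diffuses freely. Cycling through the three substances produces the gains.

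Let $r_{ij}=r_{ji}\in\mathbb R^3$ have the entry $a_{ij}$ in place $i$, the entry $a_{ji}$ in place $j$, and zero in the remaining place. These three vectors form a basis, since their determinant is $\pm(a_{12}a_{23}a_{31}+a_{21}a_{32}a_{13})$. We have

$$
B(\phi,\phi)=\sum_{i<j}\phi_i\phi_jr_{ij},\quad J(p)\phi=\sum_{i<j}(p_i\phi_j+p_j\phi_i)r_{ij},\quad (J(p)^T\psi)_i=\sum_{j\ne i}p_j\,\psi\cdot r_{ij}. \tag{9}
$$

Let $\mathcal C=[0,\infty)^3\setminus\{0\}$, and let $\mathcal C_0$ be the set of its points with a zero component.

**Lemma 4.1.**

*(1) There are linear forms $\pi_i(p)$ with positive coefficients and the following property. For $p>0$ and $\phi_i=p_i\xi_i\in\mathbb C$, put*

$$
Z=\sum_i\pi_i(p)\bar\xi_i(J(p)\phi)_i,\qquad E=\sum_{i<j}p_ip_j|\xi_i+\xi_j|^2.
$$

*Then $\operatorname{Re}Z\ge E/C$ and $|Z|\le CE$, with $C$ uniform on compact subsets of $\mathcal C$.*

*(2) There is a smooth symmetric positive definite matrix $S(p)$ on $\mathcal C$, homogeneous of degree zero, with $\phi\cdot S(p)J(p)\phi\ge|J(p)\phi|^2/(C|p|)$ for real $\phi$. The same holds for $J(p)^T$, with another such matrix.*

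*(3) On $\mathcal C_0$, zero is a simple eigenvalue of $J(p)$. Along any smooth path in $\mathcal C_0$, its right and left eigenvectors $e,e^*$ can be continued smoothly so that $e^*\cdot e=1$ and $e_i^*$ is constant while $p_i>0$. They satisfy $e_ie_i^*\ge0$, and $e_i=0$ when $p_i=0$. One circuit of $\mathcal C_0$ multiplies $e^*$ by $(-\Lambda)^{\pm1}$, according to its direction.*

*(4) There are bilinear maps $A_1,A_2$, depending smoothly on $p\in\mathcal C$, such that*

$$
\psi\cdot B(\phi,\phi)=(J(p)^T\psi)\cdot A_1(\phi,\phi)+(J(p)\phi)\cdot A_2(\psi,\phi).
$$

*Proof.* (1) For $\{i,j,l\}=\{1,2,3\}$, put

$$
\pi_i=a_{ji}a_{li}p_i+a_{ji}a_{lj}p_j+a_{li}a_{jl}p_l,\qquad F_{ij}=\pi_ia_{ij}p_ip_j.
$$

Then $Z=\sum_{i\ne j}F_{ij}(\xi_i+\xi_j)\bar\xi_i$, and

$$
F_{12}-F_{21}=F_{23}-F_{32}=F_{31}-F_{13}=(a_{12}a_{23}a_{31}-a_{21}a_{32}a_{13})\,p_1p_2p_3.
$$

The symmetric part of $F$ contributes $\frac12\sum_{i<j}(F_{ij}+F_{ji})|\xi_i+\xi_j|^2$. The antisymmetric part contributes a purely imaginary number of modulus at most $Cp_1p_2p_3|\xi|^2$. This is at most $CE$, because the three sums $\xi_i+\xi_j$ determine $\xi$.

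(2) For $p>0$, part (1) shows that the eigenvalues of $J(p)$ have positive real parts. For $p_3=0$ they are $0$, $a_{21}p_1+a_{12}p_2$ and $a_{31}p_1+a_{32}p_2$. So near a point of $\mathcal C_0$, the matrix $J(p)$ is smoothly conjugate to the direct sum of a nonnegative scalar and a block with positive definite symmetric part. This gives $S$ locally in both cases. Patch by a partition of unity on $|p|=1$.

(3) For $p_3=0$, the vector $e$ is parallel to $(p_1,-p_2,0)$, and (9) gives

$$
e^*\cdot r_{12}=0,\qquad p_1\,e^*\cdot r_{13}+p_2\,e^*\cdot r_{23}=0. \tag{10}
$$

Thus $e_1^*\ne0$ and $e_2^*/e_1^*=-a_{12}/a_{21}$, independently of $p$. The other faces are similar, so the normalizations are compatible. The three ratios have product $-\Lambda$.

(4) By a partition of unity, it suffices to work where $p_1>0$. Compute modulo the three expressions $p_i\phi_j+p_j\phi_i$, which are the coordinates of $J(p)\phi$. We get $\phi_j\equiv-p_j\phi_1/p_1$ for $j=2,3$. It follows that $p_2p_3\phi_1\equiv0$, and hence $\phi_2\phi_3\equiv0$. By (9), $\psi\cdot B(\phi,\phi)\equiv-(\phi_1^2/p_1)(J(p)^T\psi)_1$. $\square$

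Fix $\bar p=(\bar p_1,\bar p_2,0)$ with $\bar p_1,\bar p_2>0$, and with $\bar p_1/\bar p_2$ so large that

$$
\mu=\frac{a_{21}\bar p_1-a_{12}\bar p_2}{a_{21}\bar p_1+a_{12}\bar p_2}>0,\qquad \mu'=\frac{a_{31}\bar p_1-a_{32}\bar p_2}{a_{31}\bar p_1+a_{32}\bar p_2}>0.
$$

Let $\bar e=(\bar p_1,-\bar p_2,0)$, and let $\bar e^*$ be the left null vector with $\bar e^*\cdot\bar e=1$. Let $J^\sharp$ invert $J(\bar p)$ on $\ker\bar e^*$ and vanish on $\bar e$. Put $J_3=J((0,0,1))$. For a matrix $b$, define

$$
q(b)=\bar e^*\cdot bJ^\sharp B(\bar e,\bar e)+2\,\bar e^*\cdot B(\bar e,J^\sharp b\bar e).
$$

**Lemma 4.2.** *The number $\sigma=\bar p_1\,\bar e^*\cdot r_{13}$ is positive, $\bar e^*\cdot J_3\bar e=2\sigma$, and $q(J_3)=\sigma(\mu+2\mu')>0$.*

*Proof.* By (10), $\bar p_2\,\bar e^*\cdot r_{23}=-\sigma$. Therefore

$$
\sigma(a_{32}/\bar p_1+a_{31}/\bar p_2)=a_{32}a_{13}\bar e_1^*-a_{31}a_{23}\bar e_2^*>0.
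$$

Since $J_3\phi=\phi_1r_{13}+\phi_2r_{23}$, we have $\bar e^*\cdot J_3\bar e=2\sigma$ and $\bar e^*\cdot J_3\bar p=0$.

Next, $B(\bar e,\bar e)=-\frac12J(\bar p)\bar p$ and $\bar e^*\cdot\bar p=\mu$. So $J^\sharp B(\bar e,\bar e)=\frac12(\mu\bar e-\bar p)$, and the first term of $q(J_3)$ is $\sigma\mu$. The vector $x=J^\sharp J_3\bar e$ solves $J(\bar p)x=J_3\bar e-2\sigma\bar e$, whose third component gives $x_3=\mu'$. The second term is $2\sigma x_3$. $\square$

*Proof of Theorem 2.2.*

(i) *Choice of the scalar model.* Put

$$
\tau_0=\bar e^*\cdot\tau\bar e,\qquad k_0=\bar e^*\cdot k\bar e,\qquad b_W=k+\frac{W-k_0}{2\sigma}J_3,
$$

so that $\bar e^*\cdot b_W\bar e=W$. Choose $\ell$ so that a row of $2N$ closed rooms fits in $D$. By Lemmas 3.1 and 4.2, there is a cell with $W_0>k_0$ and $q(b_{W_0})>0$.

Choose a smooth $f\ge0$, compactly supported in the rooms, with $q(b_{W_0})\int f\eta_l^0(\zeta_l^0)^2=1$ for each $l$. Theorem 3.1 and interior elliptic estimates give a scalar $N$-unfolding with $W>k_0$ such that, at the zero of $M$,

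$$
\Big|\Big(\int f\,q(b_W)\,\eta_l\,\zeta_X^2\Big)_{l\le N}-X^2\Big|<\frac\delta2|X|^2\qquad(X\ne0). \tag{11}
$$

Here $\zeta_X=\sum X_l\zeta_l$.

(ii) *The steady states.* We use three parameters, to be chosen in this order: a small $\rho$, a large $\alpha$ and a large $K$. Let

$$
\mathcal O_\rho=\{x\in\mathcal O:\operatorname{dist}(x,\partial\mathcal O)\ge4\rho\}.
$$

On the part of $\mathcal O$ where this distance exceeds $2\rho$, define a smooth map $p^0$ into $\mathcal C_0$ as follows.

- In the layer of thickness $\rho$ to the left of each window $\gamma$, let $p^0$ depend only on $x_1$ and run through a fixed loop in $\mathcal C_0$ that equals $\bar p$ near its ends. By Lemma 4.1(3), the loop can be chosen so that $e$ changes from $\bar e$ to $G_\gamma\bar e$.
- Outside these layers, put $p^0=\bar p/(1+\alpha f)$, $e=\bar e$ and $e^*=\bar e^*$.

We choose the components of each loop to be fourth powers of smooth functions. Near any point where only one component is nonzero, we keep that component constant.

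Let $\chi_1$ be a cutoff in the domain of $p^0$ that equals $1$ near $\mathcal O_\rho$. Let $\chi_2$ be smooth, zero exactly on $\mathcal O_\rho$, and equal to $1$ near $\partial D$. Put

$$
p=\chi_1^4p^0+\chi_2^4(1,1,1).
$$

Then $p$ maps $\bar D$ into $\mathcal C$, and $p/|p|$ does not depend on $\alpha$. With $\hat p_i=\sum_{j\ne i}p_j$, we have

$$
|\nabla p_i|\le Cp_i^{3/4},\qquad |\Delta p_i|\le C(p_i\hat p_i)^{1/2}. \tag{12}
$$

Indeed, $p_i$ is a sum of fourth powers, and near a zero of $\hat p_i$ it is a positive constant plus $\chi_2^4$.

Let $\chi_\rho$ be smooth cutoffs increasing to the indicator of the rooms. Let $\delta_{\gamma,\rho}\ge0$ be standard mollifications of the surface measure on $\gamma$, shifted to lie at distance between $\rho$ and $2\rho$ to the left of the face. Define

$$
v=\rho(1,1,1)+\frac{(W-k_0)\chi_\rho+\sum_\gamma\beta_\gamma\delta_{\gamma,\rho}}{2\sigma}\,(0,0,1),\qquad u^\theta=Kp+v.
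$$

This is a positive steady state for $c=0$ and

$$
s=-\Delta u^\theta+ku^\theta+B(u^\theta,u^\theta).
$$

The product $U_i=u_i^\theta\sum_{j\ne i}u_j^\theta$ is at least $K/C$. By (12), $s_i\ge U_i/C-C\sqrt{U_i}-C$. So for large $K$ the feed belongs to class (V), for all $\theta\in\Theta$.

With $b=k+J(v)$, the linearization is

$$
L_K=\tau^{-1}(\Delta-KJ(p)-b).
$$

(iii) *The limits of the linearization.* Let $V_\rho\subset V$ and $V'_\rho\subset V'$ consist of the functions vanishing outside $\mathcal O_\rho$. Off this set $p>0$, so $J(p)$ is invertible there. Hence the functions $\phi\in H^1(D)^3$ with $J(p)\phi=0$ are exactly those of the form $\zeta e$ with $\zeta\in V_\rho$. Continuity of $\phi$ across a window is the condition $\zeta^+=G_\gamma\zeta^-$. Similarly, the solutions of $J(p)^T\psi=0$ are the functions $\eta e^*$ with $\eta\in V'_\rho$.

By Lemma 4.1(3), $e_i\nabla e_i^*=0$ and $\nabla e_i\cdot\nabla e_i^*=0$ almost everywhere. Together with $e^*\cdot e=1$, this gives

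$$
\sum_i\nabla(\zeta e_i)\cdot\nabla(\eta e_i^*)=\nabla\zeta\cdot\nabla\eta. \tag{13}
$$

Define a scalar operator $L_\rho$, independent of $\alpha$, by

$$
-\int(e^*\cdot\tau e)(L_\rho\zeta)\,\eta=\int\nabla\zeta\cdot\nabla\eta+(e^*\cdot be)\,\zeta\eta,\qquad\zeta\in V_\rho,\ \eta\in V_\rho'.
$$

First let $\rho\to0$. The coefficient $e^*\cdot\tau e$ lies between the extreme diagonal entries of $\tau$ and equals $\tau_0$ outside the layers. Also,

$$
e^*\cdot be=W+\sum_\gamma\beta_\gamma\delta_{\gamma,\rho}+R_\rho,
$$

where $R_\rho$ is uniformly bounded and tends to zero almost everywhere. Testing with $\omega\bar\zeta$ gives a common sector and uniform $H^1$ bounds. By the trace theorem we can pass to the limit against test functions in $\bigcup V'_\rho$, which is dense in $V'$.

Lemma 2.3 therefore shows that $L_\rho$ is an $N$-unfolding for small $\rho$. The zeros of its matrix tend to the center of $\Theta$. By interior estimates, (11) holds at all these zeros, with $b$ in place of $b_W$. We fix such a $\rho$.

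Now let $K\to\infty$, for any fixed $\alpha$. If $(\lambda-L_K)\phi=F$ with $\lambda$ bounded, testing with $S(p)\bar\phi$ gives

$$
\|\nabla\phi\|_{L^2}^2+K\|J(p)\phi\|_{L^2}^2\le C(\|\phi\|_{L^2}^2+\|F\|_{L^2}^2). \tag{14}
$$

So bounded families of solutions are precompact in $L^2$, and their limits have the form $\zeta e$. When we test with $\eta e^*$, the term containing $K$ vanishes. By (13), the limit solves the equation for $L_\rho$ with right-hand side $(e^*\cdot\tau F)/(e^*\cdot\tau e)$. This is condition (b) of Lemma 2.3.

(iv) *A sector independent of $K$.* Put $P=u^\theta/K$. Then $P_i\ge\rho/K$, and $|\nabla P_i|\le CP_i^{3/4}$ by (12). Suppose $L_K\phi=\lambda\phi$. Write $\phi_i=P_i\xi_i$ and $\pi_i=\pi_i(P)$, and normalize so that $\sum\int\tau_i\pi_iP_i|\xi_i|^2=1$.

Testing with $\pi_i\bar\xi_i$ gives, with $Z$ and $E$ as in Lemma 4.1(1),

$$
\lambda+\sum_i\int\frac{\pi_i}{P_i}\big(|\nabla\phi_i|^2+k_i|\phi_i|^2\big)+K\int Z=-\sum_i\int\bar\phi_i\nabla\phi_i\cdot\nabla\frac{\pi_i}{P_i}.
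$$

Since $|\nabla(\pi_i/P_i)|\le CP_i^{-5/4}$, the right side is bounded by half the gradient term plus $C\sum\int P_i^{1/2}|\xi_i|^2$. Compare $\xi_i$ with $-\xi_j$, where $P_j$ is the largest component. This gives

$$
P_i^{1/2}|\xi_i|^2\le C\sum_jP_j|\xi_j|^2+CK^{1/2}E.
$$

Put $\mathcal E=\int(\sum P_i^{-1}|\nabla\phi_i|^2+KE)$. For large $K$ we obtain

$$
\operatorname{Re}\lambda\le C-\mathcal E/C,\qquad |\operatorname{Im}\lambda|\le C(1+\mathcal E).
$$

This is condition (a) of Lemma 2.3. Hence $L_K$ is an $N$-unfolding for large $K$, and its bases converge to $\zeta_le$ and $\eta_le^*$.

(v) *The quadratic terms.* Take zeros of the matrices of $L_K$ as $K\to\infty$. Along a subsequence they converge to a zero for $L_\rho$. Fix $l$ and $|X|=1$. The real functions $\phi=\phi_X$ and $\psi=\psi_l$ satisfy

$$
KJ(p)\phi=\Delta\phi-b\phi,\qquad KJ(p)^T\psi=\Delta\psi-b^T\psi. \tag{15}
$$

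By Lemma 4.1(2), $\Delta(\phi\cdot S\phi)\ge|\nabla\phi|^2/C-C\,\phi\cdot S\phi$, with zero normal derivative on $\partial D$. The corresponding inequality holds for $\psi$. So for large $K$ both functions are bounded in $H^1\cap L^\infty$. The bounds are independent of $\alpha$, because $S(p)$ and $b$ are.

Let $\chi$ be a fixed cutoff, equal to $1$ near $\operatorname{supp}f$ and supported in the rooms, inside $\mathcal O_\rho$ and away from the layers. Use Lemma 4.1(4) and (15), and integrate by parts. We obtain

$$
K\Big|\int(1-\chi)\,\psi\cdot B(\phi,\phi)\Big|\le C, \tag{16}
$$

again with $C$ independent of $\alpha$.

Near $\operatorname{supp}\chi$, put $\phi^\perp=\phi-(\bar e^*\cdot\phi)\bar e$ and $\psi^\perp=\psi-(\bar e\cdot\psi)\bar e^*$. Then

$$
\Delta\phi^\perp=K(1+\alpha f)^{-1}J(\bar p)\phi^\perp+(b\phi)^\perp. \tag{17}
$$

By (14), $\|\phi^\perp\|_{L^2}^2=O(K^{-1})$ there. Testing (17) with $\tilde\chi^2S(\bar p)\phi^\perp$, for a slightly larger cutoff $\tilde\chi$, gives

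$$
K\|\tilde\chi\phi^\perp\|_{L^2}^2\le C_\alpha\big(\|\tilde\chi\phi^\perp\|_{L^2}+K^{-1}\big).
$$

So $K\phi^\perp$ is locally bounded in $L^2$, and (17) identifies its weak limit. Treating $\psi$ in the same way, we find

$$
K\phi^\perp\rightharpoonup-(1+\alpha f)\,\zeta_X\,J^\sharp b\bar e,\qquad K\psi^\perp\rightharpoonup-(1+\alpha f)\,\eta_l\,(bJ^\sharp)^T\bar e^*.
$$

Now $\bar e^*\cdot B(\bar e,\bar e)=0$, and $\phi,\psi$ converge strongly in $L^4$. Expanding the trilinear expression therefore gives

$$
-K\int\chi\,\psi\cdot B(\phi,\phi)\longrightarrow\int\chi\,(1+\alpha f)\,q(b)\,\eta_l\zeta_X^2.
$$

Together with (16), this yields

$$
\limsup_{K\to\infty}\Big|\frac K\alpha Q_l(X)-\int f\,q(b)\,\eta_l\zeta_X^2\Big|\le\frac C\alpha.
$$

Choose $\alpha$ large and then $K$ large. By (11), estimate (5) holds with $\kappa=K/\alpha$. This proves the theorem in class (V).

(vi) *Moving the feed to the boundary.* Fix the family just constructed, and let $\Omega=D\times(0,h)$, with vertical variable $z$. For $F\in C(\bar\Omega)$ let $F_{\rm av}$ be its vertical mean. With the Neumann heat semigroup, define

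$$
T_hF=\int_0^\infty e^{t\Delta}\big(hF_{\rm av}\,\delta_{z=0}-F\big)\,dt.
$$

The heat kernel is a product, and its vertical factor differs from $1/h$ by at most $Ct^{-1/2}e^{-t/h^2}$. On each vertical segment the measure in parentheses has mass zero and variation at most $2h\|F\|_\infty$. Hence $\|T_hF\|_\infty\le Ch^2\|F\|_\infty$. Moreover, $w=T_hF$ solves $\Delta w=F$, with $\partial_nw=hF_{\rm av}$ on the bottom and $\partial_nw=0$ elsewhere.

For small $h$, the contraction principle gives a solution $w=O(h^2)$, continuous in $\theta$, of

$$
w=T_hF,\qquad F=k(u^\theta+w)+B(u^\theta+w,u^\theta+w)-\Delta u^\theta.
$$

Then $u^\theta+w$ is a positive steady state with no volume feed and with bottom feed $hF_{\rm av}=h(s+O(h^2))>0$.

Stretch the plate to height one. The Laplacian becomes $\Delta_x+h^{-2}\partial_z^2$, and the lower-order coefficients of the linearization converge uniformly to those of $L_K$. The usual energy estimate verifies both conditions of Lemma 2.3, with the vertical mean as projection. So the linearizations form an $N$-unfolding for small $h$.

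The stretched heat kernels at time one are uniformly bounded. Hence the direct and adjoint kernel elements are uniformly bounded, and their $L^2$ convergence implies convergence of $Q$. The strict inequality (5) therefore persists. $\square$

The proof of Theorem 2.1 is now complete. The feeds are large and finely tuned, and the attraction is local. We do not know whether boundary feeds suffice in an arbitrary fixed reactor, such as a ball.

## 5. Applications

**Example 1.** Let $D$ be the unit disc and $d_i=k_i=1$. Let all $a_{ij}$ equal $1$, except for $a_{12}$. The reactor in class (B) is then a flat circular cylinder in $\mathbb R^3$, fed through its floor. If $a_{12}=1$, every steady feed yields a single globally attracting steady state. For any other value of $a_{12}$ the next theorem applies.

**Theorem 5.1.** *Let $\Lambda\ne1$ and $j\ge1$. Each of the following occurs for some feed in class (V), and for some feed in class (B) when $h$ is sufficiently small:*

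1. *system (1) has at least $j$ asymptotically stable positive steady states and $j$ orbitally asymptotically stable positive periodic orbits;*
2. *system (1) has an attractor that is orbitally topologically equivalent to a prescribed hyperbolic attractor of a smooth finite-dimensional flow, for instance the suspended Smale–Williams solenoid.*

*Proof.* For part 1, apply Theorem 2.1 to a planar field with $j$ hyperbolic sinks and $j$ hyperbolic attracting cycles. For part 2, embed a neighborhood of the attractor in some $\mathbb R^m$ and extend the field with strongly contracting normal directions. In both cases the attractors persist under small $C^1$ perturbations. $\square$

**Example 2.** Consider the boundary control problem (1)–(2) with $s=0$, all $k_i>0$ and $\alpha_c\ge0$. Let the target $u_Q$ and the bounds $0\le c_a\le c_b$ be bounded and independent of time. Denote by $\mathcal V_T(u_0)$ the optimal value, over time-dependent controls, for a continuous initial state $u_0\ge0$. The number $\Lambda$ decides whether the optimal long-run cost per unit time can depend on the initial state.

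**Theorem 5.2.** *If $\Lambda=1$, then $\sup_T|\mathcal V_T(u_0)-\mathcal V_T(\tilde u_0)|<\infty$ for all $u_0,\tilde u_0$. If $\Lambda\ne1$, then in every sufficiently thin plate there are a target, bounds $c_a<c_b$, positive states $u_0,\tilde u_0$ and a number $\delta_0>0$ with*

$$
\mathcal V_T(\tilde u_0)-\mathcal V_T(u_0)\ge\delta_0T\qquad\text{for all }T>0.
$$

*Proof.* Let $\Lambda=1$ and use the same control for both initial states. The solutions are uniformly bounded, so their costs differ by at most $C\int_0^\infty\|u-\tilde u\|_{L^1}\,dt$. By (3), this is bounded independently of the control.

Let $\Lambda\ne1$. By Theorem 5.1, some boundary feed $\bar c$ has two asymptotically stable steady states $u_0\ne\tilde u_0$. Given $\delta>0$, choose $r<\delta$ and $t_0>0$ with the following property. Under the feed $\bar c$, the $r$-ball about either state stays in the $\delta$-ball and lies in the $r/2$-ball at time $t_0$.

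Take $c_a=\bar c$ and $c_b=\bar c+\varepsilon$. For small $\varepsilon$, continuous dependence shows that every admissible control keeps each $r$-ball inside the $2\delta$-ball and returns it to the $r$-ball at time $t_0$. By iteration, all controlled solutions starting from either state stay within $2\delta$ of it. With $u_Q=u_0$, it follows that

$$
\mathcal V_T(\tilde u_0)-\mathcal V_T(u_0)\ge T\Big(\tfrac12\|\tilde u_0-u_0\|_{L^2}^2-C\delta-C\varepsilon\Big).
$$

Choose $\delta$ and then $\varepsilon$ small. $\square$
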